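# Compact Location on Hereditary Classes of Networks: Conditionally Optimal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum average distance and minimum variance placement problems ask for $p$ nodes of a metric network whose average distance, or average squared distance, is smallest. Radhakrishnan, Krumke, Marathe, Rosenkrantz and Ravi approximated them within factors 2 and 4 on arbitrary metrics, and began the study of restricted topologies.

We treat all hereditary topologies at once. To every class of networks closed under node deletion, scaling and limits, we attach a number $\alpha$, defined by quadratic programs associated with patterns in the class. For every fixed $\varepsilon>0$ we give a randomized polynomial time algorithm with performance guarantee $\alpha+\varepsilon$ on the class. Under the randomized Almost-Exponential Time Hypothesis, no such algorithm has a guarantee below $\alpha$. Inputs are given to relative precision $1/n$. The result holds with or without node weights.

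Under the same hypothesis, we characterize the classes on which the node-weighted problems have a randomized approximation scheme. We also compute $\alpha$ in several cases. For average distance it is $\sqrt2$ in nonpositively curved spaces and in quadratic Wasserstein space over $\mathbb R^3$, and $3/2$ in chordal networks.

## 1 Introduction

A job that needs $p$ processors should receive $p$ free processors that lie close together. Radhakrishnan et al. [RKM+93] formalized this task, and similar tasks in facility location and clustering, as *compact location problems*. Minimum average placement (MAP) minimizes the average distance between the chosen nodes. Minimum variance placement (MVP) minimizes the average squared distance. For metric distances, with or without node weights, they obtained guarantees of $2-2/p$ and $4-6/p$. They then turned to restricted topologies and solved MAP on trees. Later work has handled other topologies one at a time.

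This paper asks what the best guarantee is for an *arbitrary* topology. Any subset of the processors may be free, so the networks that an allocator sees form a hereditary class. We show that every such class has a sharp approximation threshold, assuming a complexity hypothesis for the lower bound. One algorithm approaches the threshold on every class, and only its constants depend on the class.

### 1.1 The threshold

Put $q=1$ for MAP and $q=2$ for MVP. A *network* is a finite set with a metric $d$, in which zero distances are allowed, and with node weights $\omega\ge0$. A *class* is a family of networks closed under deleting nodes, under the scalings $(d,\omega)\mapsto(td,t^q\omega)$, and under entrywise limits. The unweighted problems correspond to classes in which all weights are zero.

**Definition 1.1** A *template* has *kinds* $1,\dots,m$, weights $b_i\ge0$, capacities $\kappa_i\in[0,1]\cup\{\infty\}$, and symmetric nonnegative $m\times m$ matrices $A,B,Y,N$. A kind is *ample* if its capacity is infinite, and *scarce* otherwise. We require the following.

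- At least one kind is ample.
- If $i$ and $j$ are both ample, possibly equal, then $Y_{ij}=A_{ij}^q$ and $N_{ij}=B_{ij}^q$.
- For all other pairs, $Y_{ij}=N_{ij}$ is a number between $A_{ij}^q$ and $B_{ij}^q$.

An *expansion* has any number of nodes of each kind. A node of kind $i$ has weight $b_i$. Each pair of distinct nodes, of kinds $i$ and $j$, has distance $A_{ij}$ or $B_{ij}$, chosen freely pair by pair. A class *admits* the template if it contains all its expansions. For $X\in\{Y,N\}$ let
$$\operatorname{val}(X)=\min\Big\{\sum_{i,j}X_{ij}x_ix_j+\sum_i b_ix_i\ :\ 0\le x_i\le\kappa_i,\ \sum_i x_i=1\Big\}.$$
The *threshold* $\alpha_q(\mathcal C)$ is the least $\alpha\ge1$ such that $\operatorname{val}(N)\le\alpha\operatorname{val}(Y)$ for every template admitted by $\mathcal C$.

One should think of $\operatorname{val}(Y)$ as the cost of a hidden placement whose ample nodes lie at the distances $A$. Then $\operatorname{val}(N)$ is the cost paid by an algorithm that only finds the distances $B$. For example, suppose $\mathcal C$ contains every unweighted network with distances in $\{a,a'\}$, where $0<a<a'$. A template with one kind then gives $\alpha_q(\mathcal C)\ge(a'/a)^q$.

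The *randomized Almost-ETH* states that for no $\gamma>0$ can a randomized algorithm decide 3SAT on $n$ variables in time $O(2^{n^{1-\gamma}})$. It is the randomized form of the hypothesis in [Ma26].

**Theorem 1.2** *Let $\mathcal C$ be a class and $\alpha=\alpha_q(\mathcal C)$. Consider MAP ($q=1$) or MVP ($q=2$) on $n$-node members of $\mathcal C$, given to relative precision $1/n$.*

*(a) For every fixed $\varepsilon>0$, there is a randomized polynomial time algorithm with performance guarantee $\alpha+\varepsilon$.*

*(b) Under the randomized Almost-ETH, no randomized polynomial time algorithm has a constant performance guarantee smaller than $\alpha$.*

The exponent in (a) depends on $\mathcal C$ and $\varepsilon$. It comes from Ramsey-type and compactness arguments, and we give no bound on it. We do not treat the diameter objective of [RKM+93].

### 1.2 Approximation schemes

Let $\mathcal C$ restrict only the distances. An *obstruction* in $\mathcal C$ consists of numbers $a,a'$ and $c<c'$ with $2c^q<a^q+a'^q$, such that $\mathcal C$ contains every network of the following form. The nodes form two groups. All distances inside the first group are $a$, all distances inside the second are $a'$, and each distance between the groups is $c$ or $c'$.

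**Theorem 1.3** *If $\mathcal C$ has no obstruction, the problem has a randomized polynomial time approximation scheme on $\mathcal C$, with or without node weights. If $\mathcal C$ has an obstruction, then under the randomized Almost-ETH the node-weighted problem has no such scheme.*

An obstruction requires two things at once: $d^q$ fails to be of negative type, and balls have unbounded VC-dimension. Ruling out either is therefore enough for an approximation scheme.

### 1.3 Special cases

**Theorem 1.4** *The classes generated by finite subsets of the following spaces have the thresholds below, both without node weights and with arbitrary node weights.*

1. *CAT(0) spaces: $\alpha_1=\sqrt2$ and $\alpha_2=2$.*
2. *Probability measures on $\mathbb R^3$ with the Wasserstein distance $W_2$: $\alpha_1=\sqrt2$ and $\alpha_2=2$.*
3. *Connected chordal graphs with the hop distance: $\alpha_1=3/2$.*

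In each case the algorithm sees only the distance matrix and the weights.

Section 2 fixes notation, and Section 3 discusses earlier work. Section 4 presents the algorithm. Section 5 proves the lower bound. Section 6 proves Theorems 1.3 and 1.4.

## 2 Preliminaries

Write $w(u,v)=d(u,v)^q$. A **placement** is a set of $p$ nodes. The problem on a class $\mathcal C$ is the following.

**Instance:** A network $(V,d,\omega)$ with $n$ nodes and rational entries, and an integer $2\le p\le n$. Every entry is within a factor $1+1/n$ of the corresponding entry of one member of $\mathcal C$.

**Requirement:** Find a placement $P$ minimizing
$$\operatorname{cost}(P)=\frac{2}{p(p-1)}\sum_{\{u,v\}\subseteq P}w(u,v)+\frac1p\sum_{v\in P}\omega(v).$$

Some convention on precision is needed already for Euclidean distances. The factor $1/p$ only rescales the weights used in [RKM+93]. When arbitrary weights are allowed, the distinguished nodes of that paper are also covered, since their contribution can be absorbed into $\omega$. A randomized algorithm must meet its guarantee with probability at least $2/3$.

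For measures $\mu,\mu'$ on $V$, put
$$w(\mu,\mu')=\sum_{u,v}\mu(u)\mu'(v)w(u,v),\qquad \omega(\mu)=\sum_v\mu(v)\omega(v),\qquad F(\mu)=w(\mu,\mu)+\omega(\mu).$$
We identify a node with its unit mass. For sets $X,X'$, we write $\bar w(X,X')$ for the average of $w$ over $X\times X'$. For a placement, $F(P)=F(1_P/p)$. Thus $F(P)\le\operatorname{cost}(P)\le\frac{p}{p-1}F(P)$.

Bounded $p$ can be handled by exhaustive search. We therefore assume that $p$ exceeds any constant we need, and we work with $F$. A **fractional placement** is a probability measure with all values at most $1/p$. Logarithms are to base 2.

**Lemma 2.1** *Every class has $\alpha_q(\mathcal C)\le2^q$. For fixed sets of ample and scarce kinds, $\operatorname{val}$ is continuous in the entries of the template.*

**Proof:** Apply the triangle inequality to three-node expansions of an admitted template. It gives $N_{ij}\le2^{q-1}(Y_{ik}+Y_{jk})$ for all $i,j,k$. Now average over $i,j,k$ drawn independently from a minimizer for $\operatorname{val}(Y)$. Continuity in the capacities holds because excess mass can be moved to an ample kind. Continuity in the other entries is clear. $\square$

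We use three classical theorems.

**Ramsey's theorem**, in partite form [GRS90]. Given $m$, $t$ and a number of colors, there is $T$ with the following property. For every coloring of the pairs of $[m]\times[T]$, one can keep $t$ elements of each set $\{i\}\times[T]$ so that the color of a kept pair depends only on its first coordinates.

**The Hales–Jewett theorem** [GRS90]. Given a finite alphabet $\Sigma$ and a number of colors, there is $r$ such that every coloring of $\Sigma^r$ has a monochromatic line. A *line* is obtained by fixing the letters outside a nonempty set of coordinates and placing one common, varying letter on that set.

**Szemerédi's regularity lemma** [Sz78], in its standard weighted form. Call $(X,X')$ *$\delta$-regular* if $\bar w$ changes by at most $\delta$ when both sets are replaced by subsets of relative size at least $\delta$. Let $w:S\times S\to[0,1]$ be symmetric. Every partition of $S$ into $k$ parts has a refinement in which all but a $\delta$ fraction of $S\times S$ lies in $\delta$-regular pairs of parts. The number of parts is bounded in terms of $k$ and $\delta$.

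## 3 Related Work

Earlier improvements on the factors 2 and 4 use a specific geometry. Euclidean MVP is solvable exactly in fixed dimension [AIKS91] and has an approximation scheme in any dimension [Sh12]. Bender et al. [BBD+08] gave a $7/4$-approximation for MAP in the Manhattan plane, and a scheme for Manhattan distances in fixed dimension.

With distances 1 and 2, MAP is the densest $k$-subgraph problem with additive error. That problem has a polynomial time scheme when $k=\Omega(n)$ [AKK99]. In general it has quasi-polynomial algorithms [FS97, Ba15], and it is hard under the Almost-ETH [Ma26]. Our lower bound is a direct reduction from the last result. The main work here is the matching algorithm.

Theorem 1.2 has the same form as Raghavendra's theorem for constraint satisfaction [Ra08]: a failure of one algorithm is turned into a hardness reduction. The methods are different. Templates resemble the colored regularity graphs used for edit distance problems [AS08]. The closest combinatorial work finds induced patterns in nearly dense graphs (see [HMST24]), or covers the cliques of a graph from a hereditary class by dense sets [CA26].

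Several ingredients are borrowed.

- Lemma 4.3 iterates the embedding argument of Erdős and Hajnal [EH89].
- Lemma 4.5 combines multiplicative weight updates with the idea of containers [BMS15, ST15].
- Lemma 4.6 uses conditionally independent copies, as in [ZY98].
- The product hypergraph in Lemma 4.7 is the partite lemma of Nešetřil and Rödl [NR87].
- Lemma 4.8 uses iterated regularity as in [AFKS00].
- Lemma 4.9 uses exhaustive sampling as in [AKK99].

## 4 Approximation Results

Fix $\mathcal C$, $\alpha=\alpha_q(\mathcal C)$, and a small $\varepsilon$ with $1/\varepsilon$ an integer. The notation $O(\varepsilon)$ hides absolute constants. Other constants may depend on $\mathcal C$ and $\varepsilon$. Until Section 4.6, all distances and weights are at most 1.

**Theorem 4.1** *On instances over $\mathcal C$ with distances and weights at most 1, a randomized polynomial time algorithm finds a placement $P$ with $F(P)\le\alpha\min_S F(S)+O(\varepsilon)$.*

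The algorithm grows a set $Z$ of $O(p)$ nodes. The part of an optimal placement $S$ inside $Z$ can be imitated by sampling and linear programming. Outside $Z$, the algorithm looks at all tuples that resemble a sample from $S$. Either it traps another constant fraction of $S$ in a small set, or it finds that these tuples are very plentiful. In the second case it resamples parts of the tuples independently. The distances that result are attainable by a placement. They also form the matrix $B$ of a template that $\mathcal C$ nearly admits, so they cannot be much worse than $\alpha$ allows.

### 4.1 Colors

Let $h\ge1/\varepsilon$ be an integer. The *color* of a pair is its distance rounded up to a multiple of $1/h$. The color of a node is its weight rounded in the same way. A list of distinct nodes *displays* an expansion if its colors equal the distances and weights of the expansion.

**Lemma 4.2** *For every $k$ there is $h=h(k)\ge1/\varepsilon$ with the following property. Let a template have at most $k$ kinds, and matrix entries and weights in $[0,1]$. Suppose an instance over $\mathcal C$ with $n\ge h$ displays each of its expansions with at most $h$ nodes. Then $\operatorname{val}(N)\le\alpha\operatorname{val}(Y)+\varepsilon$.*

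**Proof:** Otherwise there are counterexamples with $h\to\infty$. Pass to a subsequence with the same ample and scarce kinds and with converging entries. A displayed expansion is within $2/h$ of a member of $\mathcal C$ in every entry. Since $\mathcal C$ is closed under limits, it admits the limit template. By continuity this template has $\operatorname{val}(N)\ge\alpha\operatorname{val}(Y)+\varepsilon$, contrary to the definition of $\alpha$. $\square$

**Lemma 4.3** *For all $M,h$ there is $c>0$ with the following property. Given probability measures $\mu_1,\dots,\mu_M$ on $V$, one can compute in polynomial time sets $U_a$ with $\mu_a(U_a)\ge c$, and colors $A_{ab}\le B_{ab}$ for $a<b$, such that:*

*(i) Independent nodes from $\mu_a(\cdot\mid U_a)$ and $\mu_b(\cdot\mid U_b)$ have a color in $[A_{ab},B_{ab}]$ with probability at least $1-\varepsilon$.*

*(ii) For every pattern $\pi$ with $\pi_{ab}\in\{A_{ab},B_{ab}\}$, independent nodes $x_a\sim\mu_a$ have the pair colors $\pi$ with probability at least $c$.*

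**Proof:** Put $T=hM^2$ and $g(\rho)=\rho^M/(2M)$. Choose $\rho_T,\dots,\rho_1\in(0,1)$, in this order, so that
$$\rho_s\prod_{s'>s}g(\rho_{s'})^{-2}\le\varepsilon/T.$$
Start with all intervals $[A_{ab},B_{ab}]$ equal to $[0,1]$. Step $s$ uses $\rho=\rho_s$ and the current measures and intervals.

Fix a pattern $\pi$, and nodes $x_1,\dots,x_{a-1}$ that follow it. For $b\ge a$, let $X_b$ be the set of nodes whose colors to these nodes are the ones $\pi$ prescribes for position $b$. Call the sequence *good* if $\mu_b(X_b)\ge\rho^{a-1}$ for all $b\ge a$. The empty sequence is good.

Suppose that, for every pattern and every good sequence with $a\le M$, at least half of $X_a$ in $\mu_a$-measure extends it to a good sequence. Then every pattern has probability at least $(\rho^M/2)^M$, and we stop.

Otherwise exhaustive search finds $\pi$, a good sequence, an index $b>a$, and a set $X\subseteq X_a$ with $\mu_a(X)\ge g(\rho)$, such that each node of $X$ has color $\pi_{ab}$ to less than a $\rho$ fraction of $X_b$. Condition $\mu_a$ on $X$ and $\mu_b$ on $X_b$. Delete the end color $\pi_{ab}$ from its interval.

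A later step $s'$ multiplies the probability of a deleted color by at most $g(\rho_{s'})^{-2}$. So the deleted colors of a pair always have total probability at most $\varepsilon$. This proves (i). It also shows that no interval becomes empty, so the process stops within $T$ steps. Each original measure has been conditioned on a set of constant measure, which gives (ii). $\square$

### 4.2 Finding a small set or a loose distribution

Fix an integer $L\ge1$. Let $\nu$ be a positive measure on $U\subseteq V$ of mass at most 1. The *level* $\ell(y)$ of a node is the integer with
$$2^{-L(\ell(y)+1)}<p\,\nu(y)\le2^{-L\ell(y)}.$$
For a tuple $x$, let $x_{-j}$ be $x$ without its $j$th entry.

**Definition 4.4** A distribution $D$ on $U^J$ is *$C$-loose* if all entries in its support have level at least 1, and for each $j\in J$ there is a measure $Q_j$ of mass at most 1 with
$$D(x)\le2^{C\ell(x_j)}\,\nu(x_j)\,Q_j(x_{-j})\quad\text{for all }x.\tag{1}$$

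A loose distribution is stored as a table, together with $\nu$ and the $Q_j$. The point of the definition is that, for $L\ge C$ and $\ell(y)\ge1$,
$$2^{C\ell(y)}\nu(y)\le2^{C-L}/p.\tag{2}$$
So when $L$ is large, each entry typically ranges over far more than $p$ nodes, even with the other entries fixed.

**Lemma 4.5** *For all $M\ge2$, $L$ and $c\in(0,1)$ there is $K$ with the following property. Let $\mathcal F\subseteq U^M$. Let $S'\subseteq U$ be an unknown set with $|S'|\le p$ and $|\mathcal F\cap S'^M|\ge cp^M$. With probability $n^{-O(1)}$, the polynomial time procedure of Figure 1 returns one of the following:*

- *a set of at most $Kp$ nodes containing at least $c^2p/(2M)$ nodes of $S'$;*
- *a measure $\nu$ and a 2-loose distribution supported on $\mathcal F$.*

---

**PROCEDURE** *Search*$(U,\mathcal F)$, with $\gamma=c/(8M)$ and $\ell_0=\lceil2/\gamma\rceil$

1. Let $\nu$ be uniform on $U$, and let $Q$ be uniform on $U^{M-1}$.
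2. **Repeat** $\lceil M\log n\rceil+1$ times:
   - (a) Let $H=\{y:\ell(y)<\ell_0\}$. Let $\mathcal F'$ be the set of tuples in $\mathcal F$ with no entry in $H$. On $\mathcal F'$, put $f_j(x)=4^{\ell(x_j)}\nu(x_j)Q(x_{-j})$ and $f=\min_jf_j$.
   - (b) **If** $\sum_{x\in\mathcal F'}f(x)\ge1$, **return** $\nu$ and the distribution proportional to $f$.
   - (c) Pick $j\in[M]$ at random. Put $\mathcal F_j=\{x\in\mathcal F':f(x)=f_j(x)\}$ and $\Lambda_y=\{x_{-j}:x\in\mathcal F_j,\ x_j=y\}$. Put $E=\{y\notin H:Q(\Lambda_y)>2^{-\ell(y)}\}$.
   - (d) Perform one of the following actions, chosen at random.
     - i. **Return** $H$.
     - ii. $\nu\leftarrow(\nu+2^{\ell}\nu1_E)/2$.
     - iii. Draw $y$ with probability proportional to $\nu(y)$. If $y\notin H\cup E$, then $Q\leftarrow(Q+2^{\ell(y)}Q1_{\Lambda_y})/2$.

*Figure 1: The search procedure*

---

**Proof:** A distribution returned in (b) is at most every $f_j$, so it is 2-loose. If (b) does not return, then
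$$\sum_{y\in E}2^{\ell(y)}\nu(y)\le\sum_y4^{\ell(y)}\nu(y)Q(\Lambda_y)=\sum_{x\in\mathcal F_j}f(x)<1.$$
Hence action ii keeps the mass of $\nu$ at most 1. Action iii does the same for $Q$, because $y\notin E$. Every node of $H$ has $\nu(y)>2^{-L\ell_0}/p$. So $|H|\le Kp$ with $K=2^{L\ell_0}$.

Let $\mu$ be uniform on $S'$. The hypothesis gives $|S'|\ge cp$ and $\mu^M(\mathcal F)\ge c$. Consider the potential
$$\Phi=\mathbb E_{y\sim\mu}\log\frac1{\nu(y)}+\mathbb E_{z\sim\mu^{M-1}}\log\frac1{Q(z)}.$$
It starts at most $M\log n$ and is never negative. We describe a correct choice in each round that passes step (b).

If $\mu(H)\ge4\gamma$, action i returns the required set. Otherwise $\mu^M(\mathcal F')\ge c/2$, so some $j$ has $\mu^M(\mathcal F_j)\ge4\gamma$. For this $j$, the set $G=\{y\in S':\mu^{M-1}(\Lambda_y)\ge2\gamma\}$ has $\mu(G)\ge2\gamma$ and is disjoint from $H$.

If $\mu(E)\ge\gamma$, action ii lowers $\Phi$ by at least $\gamma\ell_0-1\ge1$.

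Otherwise $\mu(G\setminus E)\ge\gamma$. Then for some $k\ge\ell_0$, the nodes of level $k$ in $G\setminus E$ have $\mu$-measure at least $\gamma2^{-k}$. Action iii draws one of them with probability at least $\gamma c\,2^{-k-L(k+1)}$. It then lowers $\Phi$ by at least $2\gamma k-1\ge\gamma k\ge1$.

In both cases there is $\Delta\ge1$ such that $\Phi$ drops by at least $\Delta$ with probability at least $2^{-C_0\Delta}$. Here $C_0$ depends only on $M,L,c$. Along a run of correct choices, the values $\Delta$ sum to at most $M\log n$. By induction on the remaining potential, the procedure succeeds with probability at least $\frac13n^{-C_0M}$. $\square$

### 4.3 Resampling a loose distribution

Conditioning a $C$-loose distribution on an event of probability at least $c$ leaves it $(C+\log(1/c))$-loose, because levels are at least 1. Looseness also survives the following operation, which we call *redrawing*.

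**Lemma 4.6** *Let $D$ be $C$-loose on $U^J$. Let $R\subset J$ and $v_1,\dots,v_s\in J\setminus R$, with repetitions allowed. One can compute an event $\mathcal E$, depending only on $x_R$, with the following property. Draw $x_R$ from $D$ conditioned on $\mathcal E$. Then draw $y_1,\dots,y_s$ independently, with $y_a$ following the law of $x_{v_a}$ given $x_R$.*

*The law $D'$ of $(x_R,y_1,\dots,y_s)$ is $C'$-loose, and each conditional law used is at most $2^{C'\ell}\nu$ on its support. The constant $C'$ depends only on $C$, $|J|$ and $s$.*

**Proof:** We use the same letters for marginals. Summing (1) shows that it also holds for every marginal that includes position $j$.

Put $k=2(|R|+s)$. Let $\mathcal E$ be the event that
$$D(x_R)\ge Q_{v_a}(x_R)/k\ \text{ for all }a,\qquad D(x_R)\ge\nu(x_j)Q_j(x_{R-j})/k\ \text{ for all }j\in R.$$
Each condition fails with probability at most $1/k$. So $\mathcal E$ has probability at least $1/2$.

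On $\mathcal E$ we have $D(y_a\mid x_R)\le k2^{C\ell(y_a)}\nu(y_a)$. This bounds the conditional laws. It also gives (1) at each new position, with the $D'$-law of the other positions as the measure $Q$.

For $j\in R$, on $\mathcal E$ we have $D(y_a\mid x_R)\le k2^{C\ell(x_j)}Q_j(y_a\mid x_{R-j})$. Therefore
$$D'(x_R,y)\le2k^s\,2^{(s+1)C\ell(x_j)}\,\nu(x_j)\cdot Q_j(x_{R-j})\prod_aQ_j(y_a\mid x_{R-j}).$$
The expression after the dot has mass at most 1. The constant $2k^s$ is absorbed into the exponent, since $\ell(x_j)\ge1$. $\square$

Suppose the color between $x_{v_a}$ and an entry in $R$ is constant under $D$. Then $y_a$ has that same color to that entry under $D'$. Only the colors among the new entries are uncontrolled.

**Lemma 4.7** *For every $k$, with $h=h(k)$, there are $t=t(k)$ and $L=L(k)$ with the following property. Let $I$ be a nonempty set of at most $k$ kinds. Let $D$ be 2-loose on $U^{I\times[t]}$. Suppose that distinct positions of kinds $i,j$ always have color $A_{ij}$. Then one can compute in polynomial time a symmetric color matrix $B$ on $I$, sets $J_i$ of $h$ positions of kind $i$, and fractional placements $\lambda_i$, such that:*

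*(i) $w(\lambda_i,\lambda_j)\le B_{ij}^q+2\varepsilon$ for all $i,j\in I$. Every node in the support of $\lambda_i$ occurs under $D$ at a position of kind $i$.*

*(ii) Prescribe $A_{ij}$ or $B_{ij}$ freely for each pair of positions in $\bigcup_iJ_i$, according to their kinds. Then there are distinct nodes with the prescribed colors, each of which occurs under $D$ at its position.*

**Proof:** Choose $t\ge3$ by Ramsey's theorem, so that $h$ elements of each kind can be kept when there are $h+1$ colors. Let $M=|I|t$ be the number of positions.

*A hypergraph.* We first build a hypergraph $\mathcal H$ with one part for each position. Its edges, called *blocks*, have one vertex in each part. For every graph $\Gamma$ on the positions, take a new set $T_\Gamma$ with one vertex in each part. For each edge of $\Gamma$, add a block made of the two corresponding vertices of $T_\Gamma$ and $M-2$ new vertices. Two blocks share at most one vertex. A pair in $T_\Gamma$ lies in a block exactly when it is an edge of $\Gamma$.

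Take $r$ from the Hales–Jewett theorem, with the blocks as alphabet and $(h+1)^{M^2}$ colors. The vertices of $\mathcal H^r$ are the $r$-tuples of vertices from a common part, and its blocks are the $r$-tuples of blocks. Again two blocks share at most one vertex.

Each line of blocks gives a copy of $\mathcal H$ in $\mathcal H^r$. A vertex $v$ maps to the tuple that has $v$ in the varying coordinates. In each fixed coordinate, the tuple has the fixed block's vertex in the part of $v$. Two image vertices lie in a block exactly when the original vertices do, and that block then belongs to the line.

*Redrawing.* Redraw each position in turn into as many copies as $\mathcal H^r$ has vertices in that part. We obtain a loose distribution indexed by the vertices of $\mathcal H^r$. Entries in different parts have the colors $A$.

Now treat the blocks $e$ of $\mathcal H^r$ one at a time. Redraw the $M$ entries of $e$, once each, with $R$ the set of all other vertices. For each possible $x_R\in\mathcal E$, apply Lemma 4.3 to the $M$ conditional laws and take its matrix of upper colors. Let $B^e$ be the most likely of these matrices. By Lemma 4.3(ii), the block has the colors $B^e$ with constant probability. Condition on this event. Also record, for one $x_R$ giving $B^e$, the conditioned measures $\lambda^e_a$ of Lemma 4.3(i). Treating $e$ preserves every previously fixed color of a pair not contained in $e$.

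The number of operations, and all looseness constants, are independent of $L$. By (2), we can therefore choose $L$ so large that every $\lambda^e_a$ is at most $1/p$. By (1) and (2), two given entries of the final distribution coincide with probability at most $2^{C-L}/p$. So for large $L$, some tuple in its support has distinct entries. In this tuple, a pair from different parts has its color from $B^e$ if it lies in a block $e$, and from $A$ otherwise.

*Making the colors uniform.* There is a line on which $B^e$ is one matrix $B^*$. The images of the sets $T_\Gamma$ then realize every mixture of $A$ and $B^*$. By Ramsey's theorem, choose the sets $J_i$ so that $B^*$ is a constant $B_{ij}$ on pairs from $J_i\times J_j$. This proves (ii).

Take a block $e$ on the line, and let $\lambda_i$ be the average of $\lambda^e_a$ over $a\in J_i$. For distinct $a\in J_i$ and $b\in J_j$, Lemma 4.3(i) gives $w(\lambda^e_a,\lambda^e_b)\le B_{ij}^q+\varepsilon$. The terms with $a=b$ have total weight at most $1/h\le\varepsilon$. This proves (i). $\square$

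### 4.4 Describing an optimal placement

Consider a template with at most $k$ kinds, of which $I$ is the set of ample ones. Let $h=h(k)$ and $t=t(k)$. Its *test expansion* $\Pi$ is built as follows.

- Take one node of kind $i$ for each position $(i,a)\in I\times[t]$, with all distances from $A$.
- For every way of adding at most $h$ scarce nodes to these nodes so as to form an expansion, include a separate copy of the added nodes.
- Pairs from different copies use $A$.

The size of $\Pi$ is bounded in terms of $k$. In the next lemma, $i$ denotes an ample kind, $j$ and $j'$ denote scarce kinds, and $M=|I|t$.

**Lemma 4.8** *There is a constant $c>0$ with the following property. Let $S$ be a placement, and let $Z\subseteq V$ satisfy $|S\setminus Z|>5\varepsilon p$. Then there exist:*

- *an integer $k\le1/c$ and a template with at most $k$ kinds and $M\le1/c$, where the entries of $A,B,b$ are colors for $h=h(k)$ and those of $Y$ are multiples of $h^{-2}$;*
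- *disjoint nonempty sets $V_j\subseteq S\cap Z$ with $|V_j|=\kappa_jp$;*
- *numbers $g_{ij}\in[0,1]$ that are multiples of $\varepsilon$.*

*They satisfy the following.*

*(a) $\operatorname{val}(Y)\le F(S)+O(\varepsilon)$.*

*(b) $\sum_{j,j'}\kappa_j\kappa_{j'}|\bar w(V_j,V_{j'})-Y_{jj'}|=O(\varepsilon)$, and $\omega\le b_j+\varepsilon$ on $V_j$. For every $i$, $\sum_j\kappa_j|g_{ij}-Y_{ij}|=O(\varepsilon)$.*

*(c) The scarce nodes of $\Pi$ can be assigned to nodes of $S\cap Z$ so that at least $cp^M$ tuples $x\in(S\setminus Z)^{I\times[t]}$ complete them to a display of $\Pi$ and satisfy $|\bar w(x_{ia},V_j)-g_{ij}|\le\varepsilon$ for all $i,a,j$.*

**Proof:** In this proof, $i$ and $j$ range over all kinds unless stated otherwise. The function $\delta(k)\le\varepsilon^2/(10k^2)$ is fixed below.

*Two partitions.* Start with a partition $\mathcal P_0$ of $S$ into $O(\varepsilon^{-2})$ parts of size at most $\varepsilon p$. Choose it so that each part lies inside or outside $Z$, and $\omega$ varies by at most $\varepsilon$ on each part.

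Given $\mathcal P_s$ with $k$ parts, refine it so that the following are constant on each new part: the node color for $h(k)$, and the numbers $\lceil\bar w(y,X)/\varepsilon\rceil$ for $X\in\mathcal P_s$. Refine further by the regularity lemma with parameter $\delta(k)$. Call the result $\mathcal P_{s+1}$.

Let $w_s$ be $w$ averaged over pairs of parts of $\mathcal P_s$. The increments $w_{s+1}-w_s$ are orthogonal, and their mean squares sum to at most 1. So for some $s\le\varepsilon^{-4}$, the mean of $|w_{s+1}-w_s|$ is at most $\varepsilon^2$. Let $V_1,\dots,V_k$ be the parts of $\mathcal P_s$. Put $\beta_i=|V_i|/p$ and $k'=|\mathcal P_{s+1}|$. Both $k$ and $k'$ are bounded by constants.

*Representatives.* Drop the parts with $\beta_i<\varepsilon/k$. In each remaining $V_i$, independently pick a random node, and let $W_i$ be its part in $\mathcal P_{s+1}$. Put $C_{ij}=\bar w(W_i,W_j)$. Consider three events.

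1. Every pair $(W_i,W_j)$ with $i\ne j$ is $\delta(k)$-regular.
2. Every $W_i$ has at least $\varepsilon p/(10kk')$ nodes.
3. $\sum_{i\ne j}\beta_i\beta_j\big(|C_{ij}-\bar w(V_i,V_j)|+|\bar w(W_i,V_j)-\bar w(V_i,V_j)|\big)\le3\varepsilon^2$.

Each of the first two fails with probability at most $1/10$. The sum in the third has expectation at most $2\varepsilon^2$, so that event fails with probability at most $2/3$. Fix a choice for which all three hold.

The remaining parts inside $Z$ are the scarce kinds, with $\kappa_j=\beta_j$. Among the parts outside $Z$, drop those with
$$\sum_{j\text{ scarce}}\kappa_j|\bar w(W_i,V_j)-C_{ij}|>\varepsilon.$$
By event 3 they have total mass at most $3\varepsilon$. The others are the ample kinds. At most $4\varepsilon$ mass has been dropped in all, so an ample kind exists. Let $b_i$ be the node color on $W_i$. Let $g_{ij}$ be the common value of $\varepsilon\lceil\bar w(y,V_j)/\varepsilon\rceil$ for $y\in W_i$.

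*Distances.* Apply Lemma 4.3 to $T$ copies of the uniform measure on each $W_i$. Choose $T$ by Ramsey's theorem, so that we can keep $|\Pi|$ copies of each kind whose intervals $[A_{ij},B_{ij}]$ depend only on the kinds. The constant of Lemma 4.3 is then at least some $c_1(k)>0$. We require $\delta(k)\le c_1(k)$.

By regularity and Lemma 4.3(i),
$$A_{ij}^q-4\varepsilon\le C_{ij}\le B_{ij}^q+2\varepsilon\qquad(i\ne j).$$
If $i\ne j$ and one of them is scarce, let $Y_{ij}$ be the multiple of $h^{-2}$ in $[A_{ij}^q,B_{ij}^q]$ nearest to $C_{ij}$. Then $|Y_{ij}-C_{ij}|=O(\varepsilon)$. In all other cases let $Y_{ij}=A_{ij}^q$.

*Conclusion.* Diagonal terms have total weight $\sum_i\beta_i^2\le\varepsilon$. So (b) follows from event 3 and the choice of the ample kinds. For (a), evaluate the objective at the vector $\beta$, with the dropped mass moved to one ample kind. Then use $Y_{ij}\le C_{ij}+O(\varepsilon)$ for $i\ne j$, event 3, and $b_i\le\omega+2\varepsilon$ on $V_i$.

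For (c), draw one uniform node from the appropriate $W_i$ for each node of $\Pi$. By Lemma 4.3(ii), the colors are right with probability at least $c_1(k)$. By event 2, and since $p$ is large, the nodes are also distinct with total probability at least $c_1(k)/2$. By averaging, fix the scarce nodes so that this bound still holds. Event 2 then gives the count $cp^M$. $\square$

The algorithm cannot guess the sets $V_j$. It can, however, compute adequate substitutes for them.

**Lemma 4.9** *Fix $K,r,\delta>0$. Given $Z$ with $|Z|\le Kp$, one can compute in polynomial time a list of tuples $(\sigma_1,\dots,\sigma_r)$ of measures on $Z$, each with $\sum_j\sigma_j\le1/p$, with the following property. Let $S$ be any placement, let $V_1,\dots,V_r\subseteq Z$ be disjoint, and put $\mu_j=1_{V_j}/p$. Then in some listed tuple each $\sigma_j$ has the mass of $\mu_j$, and*
$$\sum_j|\omega(\sigma_j-\mu_j)|\le\delta,\qquad\sum_{y\in Z\cup S}\ \sum_j|w(y,\sigma_j-\mu_j)|\le\delta p.\tag{3}$$

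**Proof:** For $z,z'\in Z$, let $G(z,z')$ be the average of $w(y,z)w(y,z')$ over $y\in Z\cup S$. Let $\hat G$ be the same average over $s$ independent samples $y_1,\dots,y_s$ from $Z\cup S$. Each entry has expected error at most $s^{-1/2}$. So some sample has $\sum|G-\hat G|\le K^2p^2/\sqrt s$.

Enumerate the sample and the sizes $|V_j|$. Also enumerate the numbers $w(y_a,\mu_j)$ and $\omega(\mu_j)$ to within $1/s$. By linear programming, find measures with $\sum_j\sigma_j\le1/p$ that have the guessed masses and match the guessed numbers to within $1/s$. For the right guess, the $\mu_j$ are feasible.

The entries of $\rho=\sigma_j-\mu_j$ are at most $1/p$ in absolute value. So the mean square of $w(y,\rho)$ over $Z\cup S$ is
$$\rho^{\mathsf T}G\rho\le\rho^{\mathsf T}\hat G\rho+K^2/\sqrt s\le4/s^2+K^2/\sqrt s.$$
Since $|Z\cup S|\le(K+1)p$, a large constant $s$ gives (3). $\square$

### 4.5 The algorithm

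Let $S$ minimize $F$. Take $c$ from Lemma 4.8, and put $\delta=c^2\varepsilon/2$. The algorithm is shown in Figure 2. Each guess is made at random among polynomially many options.

---

**PROCEDURE** *Compact*

1. $Z\leftarrow\emptyset$.
2. **Repeat** at most $\lceil8/c^3\rceil+1$ times:
   - (a) Guess whether $|S\setminus Z|\le5\varepsilon p$. If so, guess $\sigma_1$ from the list of Lemma 4.9 for $V_1=S\cap Z$. Add mass to it to obtain a fractional placement $\mu$, and go to Step 3.
   - (b) Guess $k$, the template, the numbers $g_{ij}$ and the scarce nodes of $\Pi$, as in Lemma 4.8. Guess measures $\sigma_j$ for its sets $V_j$ from the list of Lemma 4.9.
   - (c) Let $\mathcal F$ consist of the tuples in $(V\setminus Z)^{I\times[t]}$ that complete the guessed nodes to a display of $\Pi$, and in which every entry $y$ of kind $i$ satisfies $\sum_j|w(y,\sigma_j)-\kappa_jg_{ij}|\le2\varepsilon$.
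   - (d) Run *Search*$(V\setminus Z,\mathcal F)$ with parameters $L(k)$ and $c/2$. If it returns a set, add that set to $Z$ and begin the next repetition.
   - (e) Otherwise apply Lemma 4.7 to the loose distribution. On pairs of ample kinds, replace $B$ by the matrix obtained, and update $N$. Find a feasible vector $x$ within $\varepsilon$ of $\operatorname{val}(N)$ by grid search. Go to Step 3 with
   $$\mu=\sum_{j\text{ scarce}}\frac{x_j}{\kappa_j}\sigma_j+\sum_{i\text{ ample}}x_i\lambda_i.$$
3. Select each node $v$ independently with probability $p\mu(v)$. Add or delete nodes until $p$ are selected, and **output** them.

*Figure 2: The approximation algorithm*

---

**Proof of Theorem 4.1:** Suppose that all guesses are right and all searches succeed.

*Progress.* By (3), at most $\delta p/\varepsilon$ nodes $y\in S$ have $\sum_j|w(y,\sigma_j-\mu_j)|>\varepsilon$. Every tuple from Lemma 4.8(c) that avoids these nodes lies in $\mathcal F$. Hence $\mathcal F$ has at least $(c-M\delta/\varepsilon)p^M\ge cp^M/2$ tuples from $S\setminus Z$, and Lemma 4.5 applies.

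A set returned in (d) adds at least $c^3p/8$ nodes of $S$ to $Z$. So Step 3 is reached within the allowed number of repetitions. The constant $c$ does not depend on $|Z|$, so $|Z|=O(p)$ throughout, as Lemma 4.9 requires.

*Exit from (a).* By (3), $F(\sigma_1)\le F(S)+3\delta$. Adding mass at most $5\varepsilon$ raises $F$ by $O(\varepsilon)$.

*Exit from (e).* We claim that the instance displays every expansion of the new template with at most $h$ nodes. Assign its ample nodes to distinct positions in the sets $J_i$, and realize their mutual colors by Lemma 4.7(ii). Each node so obtained occurs at its position in a tuple of $\mathcal F$. It therefore has the node color, and the colors to the guessed scarce nodes, that $\Pi$ prescribes for that position. By the construction of $\Pi$, the guessed nodes include a copy of the required scarce nodes. This proves the claim.

Step (e) does not change $Y$. So Lemmas 4.2, 4.8(a) and 2.1 give
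$$\operatorname{val}(N)\le\alpha\operatorname{val}(Y)+\varepsilon\le\alpha F(S)+O(\varepsilon).$$

The measure $\mu$ is a fractional placement. On $Z$ this follows from $x_j\le\kappa_j$, and outside $Z$ from $\lambda_i\le1/p$. We compare $F(\mu)$ with $x^{\mathsf T}Nx+b\cdot x$ term by term. Each of the following contributes an excess of $O(\varepsilon)$.

- Pairs of scarce kinds: (3) gives $\sum_{j,j'}|w(\sigma_j,\sigma_{j'})-w(\mu_j,\mu_{j'})|\le2\delta$, and Lemma 4.8(b) applies.
- An ample and a scarce kind: by step (c) and Lemma 4.8(b), every $y$ in the support of $\lambda_i$ has $\sum_j|w(y,\sigma_j)-\kappa_jN_{ij}|=O(\varepsilon)$.
- Pairs of ample kinds: Lemma 4.7(i) applies.
- Weights: $\omega(\lambda_i)\le b_i$, and the scarce kinds are covered by (3) and Lemma 4.8(b).

Thus $F(\mu)\le\alpha F(S)+O(\varepsilon)$ at either exit.

*Rounding.* Let $X$ be the set first selected in Step 3. Since $w(v,v)=0$, the expectation of $F(1_X/p)$ is $F(\mu)$. Deleting a node does not raise this value, and adding one raises it by at most $3/p$. The expected number added is at most $\sqrt p$. So the output $P$ has $\mathbb E F(P)\le F(\mu)+3/\sqrt p$. By Markov's inequality, $F(P)\le F(\mu)+2\varepsilon$ with probability $\Omega(\varepsilon)$.

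All distributions are rational tables on tuples of constant length, so one run takes polynomial time. A run in which a step fails is abandoned. One run succeeds with probability $n^{-O(1)}$. We repeat polynomially many times and keep the best placement. $\square$

### 4.6 Unbounded distances

**Proof of Theorem 1.2(a):** Run the constant-factor algorithm of [RKM+93]. If its cost is zero, we are done. Otherwise scale so that an optimal placement $S$ has $1\le\operatorname{cost}(S)\le16$.

Choose $o\in S$ with $\bar w(o,S)\le\bar w(S,S)$, and put $r(v)=w(o,v)+\omega(v)$. The mean of $r$ on $S$ is at most 16. Let $\eta(R)$ be the fraction of $S$ with $r>R$. Then $\sum_{j\ge1}2^j\eta(2^j)\le32$. So some $R=2^j$ with $1\le j\le32/\varepsilon^2$ has $R\eta(R)\le\varepsilon^2$.

Write $\eta=\eta(R)$, $V'=\{v:r(v)\le R\}$ and $p'=(1-\eta)p$. The algorithm tries all values of $o$, $R$ and $p'$. On $V'$ we have $w\le4R$ and $\omega\le R$.

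Let $P'\subseteq V'$ have $p'$ nodes, and let $T\subseteq V\setminus V'$ have $p-p'$ nodes. Put
$$F'(P')=F(1_{P'}/p'),\qquad\tau(T)=\frac1p\sum_{v\in T}\big(2w(o,v)+\omega(v)\big).$$
We claim that
$$F(P'\cup T)=F'(P')+(1\pm O(\varepsilon))\,\tau(T)\pm O(\varepsilon).\tag{4}$$
There are three kinds of terms to check.

- The terms inside $P'$ differ from $F'(P')$ by at most $9\eta R$.
- For $u\in P'$ and $v\in T$, the triangle inequality gives $|w(u,v)-w(o,v)|\le\varepsilon w(o,v)+2R/\varepsilon$. The second error term contributes at most $4\eta R/\varepsilon\le4\varepsilon$ in total.
- Since $w(u,v)\le2w(o,u)+2w(o,v)$, the pairs inside $T$ contribute at most $2\eta\,\tau(T)$.

This proves (4).

Choose $T$ to minimize $\tau$. Rescale $V'$ by the factor $1/(4R)$, and apply Theorem 4.1 with a correspondingly smaller error parameter. This gives $P'$ with $F'(P')\le\alpha F'(S\cap V')+\varepsilon$. Applying (4) to $P'\cup T$ and to $S$, we obtain
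$$F(P'\cup T)\le(\alpha+O(\varepsilon))F(S)+O(\varepsilon).$$
Since $\operatorname{cost}(S)\ge1$ and $p$ is large, the guarantee is $\alpha+O(\varepsilon)$. $\square$

## 5 The Matching Lower Bound

We use the following consequence of [Ma26, Theorem 1]. The reduction there is deterministic, so it also applies to randomized algorithms under the randomized hypothesis.

**Theorem 5.1** [Ma26] *Assume the randomized Almost-ETH, and fix $\eta>0$. No randomized polynomial time algorithm, given a graph $G$ and an integer $k$, distinguishes the case that $G$ has a $k$-clique from the case that every $k$ vertices span at most $\eta\binom k2$ edges.*

**Proof of Theorem 1.2(b):** Suppose an algorithm has guarantee $\alpha'$ with $1\le\alpha'<\alpha$. Fix an admitted template with $\gamma=\operatorname{val}(N)-\alpha'\operatorname{val}(Y)>0$. In this proof, hidden constants depend on the template. Take $\eta$ sufficiently small. Let $G$ have $n_0$ vertices. We may assume that $k$ is a sufficiently large constant or more, and in particular that $k\ge1/\eta$. Put $p=kn_0$.

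*The instance.* For each ample kind and each vertex $u$ of $G$, create $n_0$ nodes *over* $u$. For each scarce kind $j$, create $\lceil\kappa_jp\rceil$ nodes. Two ample nodes get their distance from $A$ if they lie over adjacent vertices, and from $B$ otherwise. Every other pair independently gets its distance from $A$ or $B$, with rational probabilities chosen so that the expectation of $w$ is within $\eta$ of $Y_{ij}$. The result is an expansion, so it belongs to $\mathcal C$.

There are $\exp(O(p\log p))$ placements. By Hoeffding's inequality, the value $F$ of a given placement deviates from its expectation by more than $\eta$ with probability $\exp(-\Omega(\eta^2p^2))$. So with high probability no placement deviates.

*If $G$ has a $k$-clique.* Each ample kind has $p$ nodes over the clique. Choose nodes in the proportions that attain $\operatorname{val}(Y)$, taking all ample nodes over the clique. Only an $O(1/k)$ fraction of the pairs lie over a common vertex. This placement has $F\le\operatorname{val}(Y)+O(\eta)$.

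*If all $k$-sets are sparse.* Then any $s$ vertices span at most $\eta\max(s,k)^2/2$ edges. Given a placement, let $y_u$ be its number of nodes over $u$, divided by $mn_0$. Thus $y_u\le1$ and $\sum_uy_u\le k$. Select each vertex $u$ independently with probability $y_u$. The size $s$ of the selected set has $\mathbb E\max(s,k)^2\le3k^2$. Hence
$$\sum_{uv\in E(G)}y_uy_v\le\tfrac32\eta k^2.$$
So only $O(\eta p^2)$ pairs of the placement lie over adjacent vertices. Every placement therefore has $F\ge\operatorname{val}(N)-O(\eta)$.

For small $\eta$, we can now decide between the two cases by testing whether the algorithm's output has $F<\operatorname{val}(N)-\gamma/2$.

*Precision.* Round the entries of $A,B,b$ up to multiples of $n^{-2}$. This preserves the triangle inequality, and for large $n$ it gives a legal instance. There are only polynomially many candidates for the rounded entries. Run the algorithm on all of them with a time limit, and test each output using one fixed $\eta$-accurate rational approximation of the template. In the clique case, the output for the correct candidate passes. In the sparse case, no placement passes. This contradicts Theorem 5.1. $\square$

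## 6 Location Problems Restricted to Special Classes

**Proof of Theorem 1.3:** Suppose $\mathcal C$ has no obstruction, and consider an admitted template. Every ample kind has $A_{ii}=B_{ii}$. Otherwise two groups of that kind would form an obstruction, with $c$ the smaller value and $a=a'=c'$ the larger.

Take a minimizer $x$ for $\operatorname{val}(Y)$ with the fewest nonzero ample coordinates. Suppose two ample kinds $i\ne j$ in its support have $A_{ij}<B_{ij}$. As there is no obstruction, $2Y_{ij}\ge Y_{ii}+Y_{jj}$. The objective is then concave as mass moves between $i$ and $j$. So one of the two coordinates can be made zero at no cost, a contradiction.

Hence $N\le Y$ on the support of $x$, and $\operatorname{val}(N)\le\operatorname{val}(Y)$. Thus $\alpha_q(\mathcal C)=1$, and Theorem 1.2(a) gives the scheme.

Conversely, an obstruction gives a template with two ample kinds. Both $A$ and $B$ have diagonal $(a,a')$, and $A_{12}=c$, $B_{12}=c'$. Take weights $b=(a'^q,a^q)$, and put $s=a^q+a'^q$. At $x=(1-t,t)$, the objective for $Y$ is $s-t(1-t)(s-2c^q)$, and similarly for $N$. So
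$$\operatorname{val}(Y)=s-\frac{s-2c^q}4<s-\frac{\max(0,\,s-2c'^q)}4=\operatorname{val}(N).$$
Thus $\alpha_q(\mathcal C)>1$, and Theorem 1.2(b) applies. $\square$

**Lemma 6.1** *Let $\rho\ge1$. Suppose every admitted template has $B_{ii}^q+B_{jj}^q\le2\rho A_{ij}^q$ for all ample $i,j$. Then $\alpha_q(\mathcal C)\le\rho$.*

**Proof:** Let $x$ attain $\operatorname{val}(Y)$, and let $\beta$ be its total ample mass. If $\beta=0$, there is nothing to prove. Otherwise move all of this mass to one ample kind $i$, chosen with probability $x_i/\beta$. In expectation, the weights and the terms involving scarce kinds do not change. The expected ample term for $N$ is
$$\beta\sum_ix_iB_{ii}^q=\sum_{i,j}x_ix_j\frac{B_{ii}^q+B_{jj}^q}2\le\rho\sum_{i,j}x_ix_jY_{ij},$$
where all sums are over ample kinds. $\square$

**Proof of Theorem 1.4:** Each upper bound uses Lemma 6.1 and an inequality that survives scaling and limits. It therefore holds for arbitrary weights. Each lower bound uses a template with one kind and weight zero.

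1. Any four points of a CAT(0) space satisfy
$$d(x,x')^2+d(y,y')^2\le d(x,y)^2+d(x,y')^2+d(x',y)^2+d(x',y')^2.$$
Take $x,x'$ of kind $i$ and $y,y'$ of kind $j$. This gives $B_{ii}^2+B_{jj}^2\le4A_{ij}^2$. So we may take $\rho=2$ for $q=2$, and $\rho=\sqrt2$ for $q=1$.

   For the lower bound, take any graph, and glue together one Euclidean orthant for each clique, with one axis for each vertex. The resulting space is CAT(0) by Gromov's flag condition [BH99, II.5]. The unit points on two axes are at distance $\sqrt2$ if the vertices are adjacent, and 2 otherwise. So all metrics with distances in $\{\sqrt2,2\}$ occur.

2. For measures $y,x_1,\dots,x_s$, glue optimal couplings of $y$ with each $x_a$. The Euclidean variance inequality then gives
$$\sum_{a,b}W_2(x_a,x_b)^2\le2s\sum_aW_2(y,x_a)^2.$$
Take the $x_a$ of kind $i$ and $y$ of kind $j$, and let $s\to\infty$. This gives $B_{ii}^2\le2A_{ij}^2$, and hence the same values of $\rho$.

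   By [ANN18], the square root of every finite metric embeds in this space with distortion arbitrarily close to 1. So the class contains all metrics with distances in $\{1,\sqrt2\}$.

3. Take distinct vertices $x,x',y,y'$ of a chordal graph. Let $a$ be the largest distance between $\{x,x'\}$ and $\{y,y'\}$. We claim that $d(x,x')+d(y,y')\le3a$. For $a=1$, this holds because there is no induced 4-cycle. For $a\ge2$, we use the result of [BKM01] that, among the three pairings of four vertices, the two largest distance sums differ by at most 2. It gives the bound $2a+2\le3a$. Hence $B_{ii}+B_{jj}\le3A_{ij}$, and $\rho=3/2$.

   For the lower bound, take any metric with distances in $\{2,3\}$. Make its points an independent set. Give each point a private neighbor, and give each pair at distance 2 a common neighbor of its own. Join all the added vertices into a clique. This graph is chordal, and it induces the given metric on the points. $\square$
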